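# A short proof of the sparsity-dependent best-of-both-worlds bound for stability-penalty-adaptive FTRL

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsuchiya, Ito, and Honda showed that follow-the-regularized-leader (FTRL) with their stability-penalty-adaptive (SPA) learning rate achieves a best-of-both-worlds (BOBW) guarantee for multi-armed bandits while adapting to unknown sparsity. The difficult part of their proof compares the entropies of consecutive FTRL outputs under a changing regularizer. We give a short, self-contained proof for the same algorithm that never bounds how far the output moves. The Bregman divergence of the regularizer dominates a weighted squared Hellinger distance. This bounds the stability term by completing a square, and it leaves a negative term that pays for any growth of the entropy. The proof retains the leading constant $4$ in the adversarial regime and makes the additive terms in the other regimes explicit.

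## 1 Introduction

This study revisits multi-armed bandits with sparse losses in $[-1,1]^k$. A BOBW algorithm should have regret of order about $\sqrt T$ against an adversary and polylogarithmic regret on stochastic losses, without being told which it faces. When each loss vector has at most $s$ nonzero entries, one also wants the leading terms to scale with $s$ rather than $k$.

Tsuchiya, Ito, and Honda [1, Theorem 4] first obtained these properties together, without knowledge of $s$. Their learning rate bounds the regret in terms of $\sqrt{\sum_t\nu_th_{t+1}}$, where $\nu_t$ is a stability component and $h_{t+1}$ is essentially the entropy of the next sampling distribution. Both factors depend on the arm drawn in round $t$, so $\nu_t$ cannot simply be replaced by its conditional mean.

The existing remedy is to compare consecutive outputs coordinate by coordinate. In [1], this involves differentiating a Lagrange multiplier with respect to the learning rate, importing a multiplicative stability lemma from [2], and converting the result into an entropy inequality. Later work on stability-penalty matching [3, 4] improves the dependence on $T$ with different algorithms, but also relies on establishing $h_{t+1}=O(h_t)$. (Appendix A discusses further related work and the origins of our tools.)

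### 1.1 Contribution of this study

We prove [1, Theorem 4] without such a comparison, keeping the algorithm and its parameters unchanged (see also Table 1).

- (Section 4) We control both the stability term and the product $\nu_th_{t+1}$ through one Hellinger distance, which enters the two bounds with opposite signs (Lemma 1). The learning rate is handled by telescoping (Lemma 2).
- (Section 5) We derive the bounds for all three regimes from one inequality (Theorem 1). The gap-dependent bounds printed in [1] omit additive terms. We display ours, which are of no larger order than those arising in the original proof.

No external lemma is needed. The other theorem of [1], a generic bound for SPA learning rates, is elementary and is not used here. Appendix E includes it for completeness.

**Table 1:** Ingredients of the two proofs.

| Step | Tsuchiya et al. [1] | This study |
|---|---|---|
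| Stability for signed losses | Two convex conjugates and a case distinction (their Lemma 3) | Completing a square |
| Effect of the new loss on the output | Multiplicative stability from [2] (their Lemma 5) | Not needed |
| Effect of the new learning rate on the output | Differentiated KKT conditions (their Lemma 4) | Not needed |
| Bound on $h_{t+1}$ | Entropy comparison (their Lemma 7) | $(a+b)^2\le2a^2+2b^2$ |

## 2 Setup

This section fixes the notation and the regimes.

**Notation.** We write $\mathcal P_k$ for the probability simplex in $\mathbb R^k$, $e_i$ for the $i$-th basis vector, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm. The Shannon entropy is $H(p)=\sum_ip_i\log(1/p_i)$. The notation $O(\cdot)$ hides only absolute constants.

### 2.1 Multi-armed bandits

There are $k\ge2$ arms and $T\ge2k$ rounds. In round $t$, the environment picks $\ell_t\in[-1,1]^k$. The learner simultaneously draws $A_t\sim p_t$ and then observes $\ell_{tA_t}$. Let $\mathcal F_{t-1}$ be the history before round $t$, and let $a^*$ minimize $\mathbb E[\sum_t\ell_{ta}]$ over arms $a$. Define

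$$
\mathsf{Reg}_T=\mathbb E\Big[\sum_{t=1}^T(\ell_{tA_t}-\ell_{ta^*})\Big],
\qquad
L_2=\mathbb E\Big[\sum_{t=1}^T\|\ell_t\|^2\Big].
$$

### 2.2 Considered regimes

In the *adversarial regime*, $\ell_t$ may depend arbitrarily on the history.

A *$(\Delta,C,T)$ self-bounding constraint* [5], with $\Delta\in[0,2]^k$ and $C\ge0$, adds the requirement $\mathsf{Reg}_T\ge\mathbb E[\sum_t\Delta_{A_t}]-C$. As in [1], we then assume $\Delta_{\min}=\min_{a\ne a^*}\Delta_a>0$. The constraint implies

$$
\Delta_{\min}\bar P\le\mathsf{Reg}_T+C
\qquad\text{for}\qquad
\bar P=\mathbb E\Big[\sum_{t=1}^T(1-p_{ta^*})\Big].
\tag{1}
$$

In the *stochastic regime*, the losses are i.i.d. The constraint then holds with $\Delta_a=\mathbb E[\ell_{ta}-\ell_{ta^*}]$ and $C=0$.

## 3 Preliminaries

This section recalls the algorithm of [1] and two standard tools.

**FTRL with the SPA learning rate.** Set

$$
\gamma=k/T,\qquad \beta_1=15k,\qquad c=\sqrt{2\log(1+T/\beta_1)}.
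$$

With the estimator $\hat y_{ti}=\ell_{ti}\mathbb 1[A_t=i]/p_{ti}$, define

$$
F_t(q)=\Big\langle\sum_{u<t}\hat y_u,q\Big\rangle-\beta_tH(q)+4\sum_{i=1}^k\log\frac1{q_i}.
$$

The algorithm computes $q_t=\arg\min_{q\in\mathcal P_k}F_t(q)$ and samples from $p_t=(1-\gamma)q_t+\mathbf 1/T$. Its stability and penalty components are

$$
\nu_t=\ell_{tA_t}^2\min\Big\{\frac1{p_{tA_t}},\frac{\beta_t}2\Big\},
\qquad
h_t=\frac{H(p_t)}{1-\gamma},
$$

and its inverse learning rate is updated by

$$
\beta_{t+1}=\beta_t+\frac{c\,\nu_t}{U_t},
\qquad
U_t=\sqrt{81c^2+\sum_{u\le t}\nu_uh_{u+1}}.
\tag{2}
$$

Equation (2) is implicit, since $h_{t+1}$ depends on $\beta_{t+1}$. This dependence is continuous, so a solution exists in $[\beta_t,\beta_t+\nu_t/9]$. Our analysis applies to any choice of solution.

The definitions and the concavity of $H$ give

$$
\nu_t\le\min\{T,\beta_t/2\},\qquad
\mathbb E[\nu_t\mid\mathcal F_{t-1},\ell_t]\le\|\ell_t\|^2,\qquad
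H(q_t)\le h_t\le\frac{\log k}{1-\gamma}.
\tag{3}
$$

**Regret decomposition.** The barrier keeps $q_t$ in the relative interior of $\mathcal P_k$. Hence $D_t=F_t(q_{t+1})-F_t(q_t)$ is the Bregman divergence of $F_t$ at $(q_{t+1},q_t)$. Define the *stability term*

$$
S_t=\langle\hat y_t,q_t-q_{t+1}\rangle-D_t.
$$

By the definition of $F_{t+1}$,

$$
\langle\hat y_t,q_t\rangle=F_{t+1}(q_{t+1})-F_t(q_t)+S_t+(\beta_{t+1}-\beta_t)H(q_{t+1}).
\tag{4}
$$

**Telescoping sums.** For $a_1,\dots,a_T\ge0$ and $\varepsilon>0$, with the convention $0/0=0$,

$$
\sum_t\frac{a_t}{\sqrt{\sum_{u\le t}a_u}}\le2\sqrt{\sum_ta_t},
\qquad
\sum_t\frac{a_t}{\varepsilon+\sum_{u\le t}a_u}\le\log\Big(1+\frac{\sum_ta_t}\varepsilon\Big).
\tag{5}
$$

These follow by summing $(y-x)/\sqrt y\le2(\sqrt y-\sqrt x)$ and $(y-x)/y\le\log(y/x)$ over consecutive partial sums $x\le y$.

## 4 Stability and penalty bounds via the Hellinger distance

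This section states the two estimates behind the proof. Both hold for every realization of the losses and the arms. Define $d_t\in\mathbb R^k$ by

$$
d_{ti}=\sqrt{q_{t+1,i}}-\sqrt{q_{ti}},
$$

so that $\|d_t\|$ is the (unnormalized) Hellinger distance between consecutive outputs.

**Lemma 1 (Hellinger bounds).** *Suppose that $T\ge50k$. For every $t$ and $\kappa\in\{1,2\}$,*

$$
(1-\gamma)S_t\le\kappa\frac{\nu_t}{\beta_t}-\frac{\kappa-1}4\,\beta_t\|d_t\|^2,
\tag{6}
$$

$$
\nu_th_{t+1}\le\big(4\nu_t(1-p_{ta^*})+2\beta_t\|d_t\|^2\big)\log T.
\tag{7}
$$

Appendix B proves Lemma 1. The argument does not use the update rule (2), or even the fact that $q_{t+1}$ is a minimizer. The update rule enters through the next lemma, proved in Appendix C.

**Lemma 2 (Cost of the learning rate).** *Suppose that $T\ge50k$. Then*

$$
\sum_{t=1}^T(\beta_{t+1}-\beta_t)h_{t+1}+\sum_{t=1}^T\frac{\nu_t}{\beta_t}
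\le4\sqrt{(1-\gamma)\log T}\;U_T.
$$

## 5 Best-of-both-worlds with a sparsity-dependent bound

We can now state the regret guarantee.

**Theorem 1 (cf. [1, Theorem 4]).** *For $T\ge2k$, the algorithm of Section 3 satisfies the following.*

*(I) In the adversarial regime,*

$$
\mathsf{Reg}_T\le4\sqrt{L_2\log(k)\log(T)}+O(k\log T).
$$

*(II) Under a $(\Delta,C,T)$ self-bounding constraint, if $\mathbb E[\|\ell_t\|^2\mid\mathcal F_{t-1}]\le v$ for all $t$, then*

$$
\mathsf{Reg}_T=O\left(\frac{v\log^2T}{\Delta_{\min}}+\sqrt{\frac{Cv\log^2T}{\Delta_{\min}}}+k\log T+\log^2T\right).
$$

*In particular, one may take $v=s$ for $s$-sparse losses, and $v=\mathbb E[\|\ell_1\|^2]$ and $C=0$ in the stochastic regime.*

Appendix D contains the proof. Part (I) and the two cases of Part (II) are the three bounds of [1, Theorem 4], with the additive terms displayed.

**Remark (additive terms).** The two gap-dependent bounds in [1] are printed without additive terms, and in that form they cannot hold with absolute constants. Take $T=2k$, and let one arm always have loss $-1$ and the others $0$. The algorithm plays uniformly until it first draws that arm. Its regret is therefore at least $\sum_{t\le2k}(1-1/k)^t\ge(k-1)/2$, whereas both printed bounds are $O(\log^2k)$.

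The proof in [1, Appendix H.2] yields an additive term of order at least $k\log T+k\log^2(T/k)$, once the factor $c_1$ dropped in its bound on $X_t$ is restored. Our term $k\log T+\log^2T$ is never of larger order.

For $v=s\ge1$, our $\log^2T$ is absorbed by the leading term, because $\Delta_{\min}\le2$. In the stochastic regime it is absorbed whenever $\Delta_{\min}=O(v)$, as for losses in $\{-1,0,1\}$. We do not claim that it can be dropped for every loss distribution.

**Key elements of the proof.** In (7), the factor $1-p_{ta^*}$ is determined before $A_t$ is drawn, so we can take the conditional mean of $\nu_t$. The price is the total movement $K=\sum_t\beta_t\|d_t\|^2$. It sits under the square root in $U_T$, so it adds $O(\sqrt K\log T)$ to the regret. Meanwhile, (6) with $\kappa=2$ subtracts $K/4$. The net cost is $O(\log^2T)$ whatever the value of $K$, and we never have to estimate $K$.

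## 6 Conclusion and future work

We proved the sparsity-dependent BOBW bound for the SPA learning rate by keeping part of the Bregman divergence to pay for the change in entropy. This removes the sensitivity analysis of the FTRL output. A natural next question is whether the same cancellation can replace the condition $h_{t+1}=O(h_t)$ for the Tsallis-entropy algorithms of [3, 4] while preserving their dependence on $T$.

## References

[1] T. Tsuchiya, S. Ito, and J. Honda. Stability-penalty-adaptive follow-the-regularized-leader: Sparsity, game-dependency, and best-of-both-worlds. *NeurIPS*, 2023. arXiv:2305.17301.

[2] S. Bubeck, M. Cohen, and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.

[3] S. Ito, T. Tsuchiya, and J. Honda. Adaptive learning rate for follow-the-regularized-leader: Competitive analysis and best-of-both-worlds. *COLT*, 2024. arXiv:2403.00715.

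[4] Q. Nguyen, S. Ito, J. Komiyama, and N. A. Mehta. Data-dependent bounds with $T$-optimal best-of-both-worlds guarantees in multi-armed bandits using stability-penalty matching. *COLT*, 2025. arXiv:2502.08143.

[5] J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

[6] T. Jin, J. Liu, and H. Luo. Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. *NeurIPS*, 2023.

[7] J. Lee, J. Honda, S. Ito, and C. Kim. Adaptive learning rates with surrogate probability for follow-the-perturbed-leader. arXiv:2606.06043, 2026.

[8] M. Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.

[9] A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.

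[10] C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.

[11] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[12] S. Ito, T. Tsuchiya, and J. Honda. Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs. *NeurIPS*, 2022.

## Appendix A. Additional related work

**Comparing consecutive outputs.** Multiplicative comparisons for several regularizers are developed in [6, Appendix C.3]. The closest successor to [1] is [4], which obtains rates $\sqrt{sT\log k}$ and $s\log(k)\log(T)/\Delta_{\min}$ using a Tsallis entropy and a log-barrier. Those rates are better in $T$ than Theorem 1, whose purpose is a simpler analysis of the algorithm of [1]. Multiplicative comparisons remain in use in recent work, both for surrogate probabilities [7] and for FTRL outputs [8].

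**Origins of the tools.** The algorithm and the bound on the penalty sum in Lemma 2 are from [1], and the hybrid regularizer is from [2]. The self-bounding argument follows [5, 10]. Bounding the entropy by the mass outside the optimal arm follows [12].

Keeping a negative divergence term to cancel another cost is familiar from optimistic online learning [9, 10]. The comparison between Kullback–Leibler divergence and Hellinger distance is classical. Changing measure at the cost of a constant factor plus a squared Hellinger distance is used, for example, in [11]. Our contribution is to combine these devices so that the comparison of consecutive outputs becomes unnecessary.

## Appendix B. Proof of Lemma 1

**Stability term.** With $r_i=q_{t+1,i}/q_{ti}$, the Bregman divergence is

$$
D_t=\sum_{i=1}^k\Big[\beta_tq_{ti}\,(r_i\log r_i-r_i+1)+4\,(r_i-1-\log r_i)\Big].
$$

Since $2(1-1/\sqrt r)\le\log r\le2(\sqrt r-1)$, both expressions in parentheses are at least $(\sqrt{r_i}-1)^2=d_{ti}^2/q_{ti}$. Therefore

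$$
D_t\ge\sum_{i=1}^k\Big(\beta_t+\frac4{q_{ti}}\Big)d_{ti}^2.
\tag{8}
$$

Write $p,q,d,y,\ell$ for the $A_t$-th coordinates of $p_t,q_t,d_t,\hat y_t,\ell_t$. Then

$$
\langle\hat y_t,q_t-q_{t+1}\rangle=-2y\sqrt q\,d-yd^2.
$$

We have $y\ge-1/p$ and $p\ge(1-\gamma)q\ge3q/4$, so $y+4/q\ge2/p$. It follows that

$$
S_t+\Big(1-\frac1\kappa\Big)\beta_t\|d_t\|^2
\le-2y\sqrt q\,d-\Big(\frac{\beta_t}\kappa+\frac2p\Big)d^2
\le\frac{qy^2}{\beta_t/\kappa+2/p},
$$

where the first inequality uses (8) and drops the nonpositive terms with $i\ne A_t$, and the second completes the square.

Multiply by $1-\gamma$. Since $(1-\gamma)qy^2\le\ell^2/p$, the right-hand side becomes at most

$$
\frac{\ell^2}{\beta_tp/\kappa+2}\le\kappa\,\ell^2\min\Big\{\frac1{\beta_tp},\frac12\Big\}=\kappa\frac{\nu_t}{\beta_t}.
$$

This proves (6), because $(1-\gamma)(1-1/\kappa)\ge(\kappa-1)/4$ for $\kappa\in\{1,2\}$.

**Entropy term.** Use $p_{t+1,i}\ge1/T$ for $i\ne a^*$, and $x\log(1/x)\le1-x$ for the coordinate $a^*$. This gives

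$$
h_{t+1}\le\frac{1+\log T}{1-\gamma}(1-p_{t+1,a^*})\le2(1-p_{t+1,a^*})\log T.
$$

Moreover, $q_{t+1,i}=(\sqrt{q_{ti}}+d_{ti})^2\le2q_{ti}+2d_{ti}^2$, and hence $p_{t+1,i}\le2p_{ti}+2d_{ti}^2$. Summing over $i\ne a^*$, we obtain

$$
h_{t+1}\le4\big(1-p_{ta^*}+\|d_t\|^2\big)\log T.
$$

Multiplying by $\nu_t$ and using $\nu_t\le\beta_t/2$ in the last summand proves (7). ∎

## Appendix C. Proof of Lemma 2

Since $T\ge50k$, we have $e\le1+T/\beta_1\le T/10$, and thus $2\le c^2\le2\log T-3$.

**Penalty term.** By (2) and the first inequality in (5),

$$
\sum_t(\beta_{t+1}-\beta_t)h_{t+1}=c\sum_t\frac{\nu_th_{t+1}}{U_t}\le2cU_T.
$$

**Stability term.** From $U_t\ge9c$ and $\nu_t\le\beta_t/2$ we get $\beta_{t+1}\le\frac{19}{18}\beta_t$. By (2) and the second inequality in (5),

$$
\sum_t\frac{\nu_t}{\beta_t}
=\sum_t\frac{U_t}c\,\frac{\beta_{t+1}-\beta_t}{\beta_t}
\le\frac{19U_T}{18c}\log\frac{\beta_{T+1}}{\beta_1}.
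$$

It remains to bound $\beta_{T+1}$. At least $k-1$ coordinates of $p_t$ lie in $[1/T,1/2]$, where $x\log(1/x)\ge(\log T)/T$. Hence $h_t\ge(k-1)(\log T)/T\ge kc^2/(4T)$. Using (2), (5), and $\nu_t\le T$,

$$
\beta_{T+1}-\beta_1
\le2\sqrt{\frac Tk}\sum_t\frac{\nu_t}{\sqrt{\sum_{u\le t}\nu_u}}
\le4T\sqrt{\frac Tk}.
$$

As $\beta_1=15k$, this gives $\beta_{T+1}/\beta_1\le16(1+T/\beta_1)^{3/2}$, that is, $\log(\beta_{T+1}/\beta_1)\le\frac34c^2+\log16$. Consequently,

$$
\sum_t\frac{\nu_t}{\beta_t}\le\Big(0.8c+\frac3c\Big)U_T.
$$

The two sums add up to at most $(2.8c+3/c)U_T$. The bounds on $c^2$ and $\gamma\le1/50$ finish the proof:

$$
(2.8c+3/c)^2\le7.84(c^2+3)\le15.68\log T\le16(1-\gamma)\log T.\qquad∎
$$

## Appendix D. Proof of Theorem 1

If $T<50k$, then $\mathsf{Reg}_T\le2T<100k$ and both parts hold. Assume that $T\ge50k$.

Let $p^*=(1-\gamma)e_{a^*}+\mathbf 1/T$. We have

$$
F_{T+1}(q_{T+1})\le F_{T+1}(p^*)\le\sum_t\langle\hat y_t,p^*\rangle+4k\log T,
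\qquad
F_1(q_1)\ge-15k\log k.
$$

Summing (4) and using $H(q_{t+1})\le h_{t+1}$ therefore gives

$$
\sum_t\langle\hat y_t,q_t-p^*\rangle\le\sum_t\big(S_t+(\beta_{t+1}-\beta_t)h_{t+1}\big)+19k\log T.
\tag{9}
$$

The vectors $p_t-e_{a^*}$ and $(1-\gamma)(q_t-p^*)$ differ by $(2\gamma-\gamma^2)(\mathbf 1/k-e_{a^*})$, whose $\ell_1$-norm is at most $4\gamma$. Since $\hat y_t$ is unbiased,

$$
\mathsf{Reg}_T\le(1-\gamma)\,\mathbb E\Big[\sum_t\langle\hat y_t,q_t-p^*\rangle\Big]+4k.
\tag{10}
$$

Set $W=\sum_t\nu_th_{t+1}$ and $K=\sum_t\beta_t\|d_t\|^2$. Substitute (9) into (10), and apply (6) followed by Lemma 2. Since $U_T\le9c+\sqrt W$ and $c^2\le2\log T$, we obtain for $\kappa\in\{1,2\}$

$$
\mathsf{Reg}_T\le\mathbb E\Big[4\kappa\sqrt{(1-\gamma)W\log T}-\frac{\kappa-1}4K\Big]+O(k\log T).
\tag{11}
$$

**Adversarial regime.** By (3), $(1-\gamma)\mathbb E[W]\le L_2\log k$. Taking $\kappa=1$ in (11) and applying Jensen's inequality proves Part (I).

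**Adversarial regime with a self-bounding constraint.** Let $V=\sum_t\nu_t(1-p_{ta^*})$. Since $p_t$ is $\mathcal F_{t-1}$-measurable, (3) gives $\mathbb E[V]\le v\bar P$. Summing (7) gives $W\le(4V+2K)\log T$. Taking $\kappa=2$ in (11),

$$
\begin{aligned}
\mathsf{Reg}_T
&\le\mathbb E\Big[16\sqrt V\log T+8\sqrt{2K}\log T-\frac K4\Big]+O(k\log T)\\
&\le16\sqrt{v\bar P}\,\log T+128\log^2T+O(k\log T),
\end{aligned}
$$

where the second inequality uses Jensen's inequality and $a\sqrt K-K/4\le a^2$.

Write $R$ for the sum of the last two terms, and put $M=256\,v\log^2T/\Delta_{\min}$. We may assume $\mathsf{Reg}_T\ge0$. By (1),

$$
\mathsf{Reg}_T\le\sqrt{M(\mathsf{Reg}_T+C)}+R\le\frac{\mathsf{Reg}_T+M}2+\sqrt{MC}+R.
$$

Thus $\mathsf{Reg}_T\le M+2\sqrt{MC}+2R$, which is Part (II). ∎

## Appendix E. The generic SPA regret bound

This appendix records [1, Theorem 1]. The proof condenses the argument given there, and we claim no new idea in it.

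**Proposition 1.** *Let $z_t,\bar z_t,h_t,c_2\ge0$ and $\beta_1,c_1,\lambda>0$. Put $Z_t=\sum_{u\le t}z_u$ and $W_t=\sum_{u\le t}z_uh_{u+1}$. Assume that $\bar z_th_1\ge z_th_{t+1}$ and that $\bar z_th_1+W_t$ is nondecreasing in $t$. Define*

$$
\beta_{t+1}=\beta_t+\frac{c_1z_t}{\sqrt{c_2+\bar z_th_1+W_{t-1}}},
\qquad
G=\sum_{t=1}^T\Big((\beta_{t+1}-\beta_t)h_{t+1}+\lambda\frac{z_t}{\beta_t}\Big),
$$

*and let $U=\sqrt{c_2+\bar z_Th_1+W_T}$.*

*(I) If $\sqrt{c_2+\bar z_th_1}\,(\beta_1+\beta_t)\ge c_1(\varepsilon+z_t)$ for some $\varepsilon>0$ and all $t$, then*

$$
G\le2\Big(c_1+\frac\lambda{c_1}\log\Big(1+\frac{Z_T}\varepsilon\Big)\Big)U.
$$

*(II) If $h_t=h_1>0$ and $\beta_t\ge ac_1\sqrt{Z_t/h_1}$ for some $a>0$ and all $t$, then*

$$
G\le2\Big(c_1+\frac\lambda{ac_1}\Big)\sqrt{h_1Z_T}.
$$

*Proof.* The denominator in the update lies between $\sqrt{W_t}$ and $U$. By the lower bound and (5), the penalty sum is at most $2c_1\sqrt{W_T}$. By the upper bound, $\beta_t-\beta_1\ge c_1Z_{t-1}/U$.

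In Part (I), we also have $\beta_t+\beta_1\ge c_1(\varepsilon+z_t)/U$. Adding the two gives $2\beta_t\ge c_1(\varepsilon+Z_t)/U$, so (5) yields $\sum_tz_t/\beta_t\le(2U/c_1)\log(1+Z_T/\varepsilon)$.

In Part (II), $W_T=h_1Z_T$, and (5) directly yields $\sum_tz_t/\beta_t\le2\sqrt{h_1Z_T}/(ac_1)$. ∎
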